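# A Nearly Instance-Optimal Algorithm for Two-Stage Adaptive Linear Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bertsimas and Shtern (2018) proved that an extension of column-and-constraint generation solves feasible two-stage adaptive linear problems in finitely many iterations. The bound behind their theorem is the number $N$ of vertices of the uncertainty polytope, which can be exponential in the dimension. Under the same assumptions, we give a randomized algorithm that always returns an optimal solution and takes at most $1+16\kappa\log_2N$ iterations in expectation. Here $\kappa$ is the least number of vertices that certify optimality for the given instance. The expected number and size of all subproblems are polynomial in $\kappa$ and the dimensions, whereas the earlier method can take $N$ iterations when $\kappa=1$. We also prove that the order $\kappa\log N$ is optimal among methods that access the first-stage set through master problems of comparable size, and that no deterministic method of this type attains it.

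## 1 Introduction

In two-stage adaptive optimization, a first decision is fixed, an adversary selects the data from an uncertainty set, and a second decision responds to that selection (Ben-Tal et al. 2004). We study the linear problem

$$
\min_{x\in X}\ \max_{u\in U}\ Q(x,u),\qquad Q(x,u)=a^Tx+\min\{b^Ty:\ Ax+By+Cu\ge c,\ y\ge0\}.\tag{1}
$$

Here $X\subseteq\mathbb R^{n_1}\times\mathbb Z^{n_2}$, $n=n_1+n_2$, $y\in\mathbb R^m$ and $c\in\mathbb R^r$. We set $Q(x,u)=\infty$ when the second stage is infeasible. The set $U=\{u\in\mathbb R^l:Du\le d\}$ is a polytope given by $q$ inequalities, including any sign constraints. Its vertex set $\mathcal V$ has $N$ elements, where $2\le N\le2^q$. We do not require relatively complete recourse, that is, $Q<\infty$ on $X\times U$.

**Assumption 1 (Feasibility and boundedness).** The optimal value of Problem (1) is finite.

The standard exact method is the column-and-constraint generation (CCG) of Zeng and Zhao (2013). It alternates between a master problem, in which $U$ is replaced by finitely many scenarios, and a search for a worst scenario against the master's solution. That search can overlook infeasibility, an issue that Ayoub and Poss (2016) address through Farkas' lemma. Bertsimas and Shtern (2018) add a fast and an exact feasibility oracle to CCG. Their main result, Theorem 1 of that paper, states that the resulting Duality Driven Bender Decomposition (DDBD) reaches an optimal solution in finitely many steps.

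Finiteness follows by counting vertices, which gives $O(N)$ iterations. The later exact guarantees that we know of are also enumerative. Georghiou et al. (2020) and Tsang et al. (2023) rely on the finiteness of $\mathcal V$. The bounds of Zeng and Wang (2022) count objects such as bases of $U$, or extreme points and rays of the dual second-stage polyhedron.

Other approaches have different costs. Bounds for general mixed-integer cutting-plane methods contain a factor $2^{n_2}$ and depend on the numerical data and the accuracy (Basu et al. 2023). Xu and Jiang (2026) draw scenarios from a Markov chain. They obtain approximate solutions for continuous $X$, at a rate that depends on the chain, and probabilistic certificates for mixed-integer $X$. One should not expect polynomially many polynomial-size mixed-integer optimization (MIO) problems to suffice on every instance, since models of this type are $\Sigma_2^p$-complete (see Poss et al. 2026).

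In applications, however, a few scenarios often suffice. The unit commitment instances of Bertsimas and Shtern (2018) took four or five iterations, and Goerigk and Kurtz (2022) try to predict such scenarios heuristically. This suggests measuring an algorithm against $\kappa$, the least number of vertices with which the master problem solves the given instance. We obtain the following results.

1. We give a *randomized column-and-constraint generation* (RCCG) algorithm that is always exact and takes $O(\kappa\log N)$ expected iterations, without knowing $\kappa$. The set $X$ need not be convex. The expected number and size of the MIO subproblems are polynomial in $\kappa$ and the dimensions.
2. We show that CCG and DDBD have no such guarantee. They take $2^l$ iterations on an instance with two continuous first-stage variables and $\kappa=1$.
3. We determine, up to a constant factor, how the number of iterations decreases as the master problems grow. We also show that randomization is necessary. These lower bounds apply to methods that access $X$ only through master problems.

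*Table 1: Number of iterations.*

| Algorithm | General bound | Instance of Proposition 2 |
|---|---|---|
| CCG (relatively complete recourse) | $O(N)$ | $2^l$ |
| DDBD | $O(N)$ | $2^l$ |
| RCCG, in expectation | $1+16\kappa\log_2N$ | at most $1+16l$ |

Several of our tools come from other fields. Clarkson (1995) obtains a round count of this form for linear and integer programs, with a worst-case combinatorial dimension in place of $\kappa$. Brönnimann and Goodrich (1995) obtain it for hitting sets, with the optimal size. Both reweight an explicit list of $N$ elements, which is not available here. We instead sample from the hypotheses that are consistent with all past counterexamples, an idea of Bshouty et al. (1996) that is related to the argument of Cai (2007). Our contribution is to turn these ideas into an exact method for (1) with compact subproblems, to separate it from DDBD, and to prove the matching lower bound. The subproblems are still NP-hard and are larger than those of CCG. We make no claim about practical running times.

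**Paper structure:** Section 2 defines $\kappa$ and gives the hard instance for CCG and DDBD. Section 3 contains the algorithm, the main theorem and the construction of its oracle. Section 4 gives the lower bounds, and Section 5 concludes.

**Notations:** We write $e$ for the all-ones vector, $e_i$ for a unit vector, $I$ for the identity matrix and $D_\rho$ for row $\rho$ of $D$. We set $[N]=\{1,\dots,N\}$. The expression $0\le v\perp w\ge0$ means $v,w\ge0$ and $v^Tw=0$.

## 2 Column-and-Constraint Generation (CCG)

This section describes the master problem shared by CCG, DDBD and RCCG. It then shows why adding worst-case scenarios can be slow.

### 2.1 Master Problems and Certificates

A scenario $u$ *cuts* a pair $(x,\theta)\in X\times\mathbb R$ if $Q(x,u)>\theta$. A set or tuple of scenarios cuts the pair if one of its members does. Define

$$
\hat B=\begin{pmatrix}B\\-b^T\end{pmatrix},\qquad \hat C=\begin{pmatrix}C\\0\end{pmatrix},\qquad g(x,\theta)=\begin{pmatrix}c-Ax\\a^Tx-\theta\end{pmatrix},\qquad \Pi=\{\pi\ge0:\hat B^T\pi\le0\}.
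$$

Then $Q(x,u)\le\theta$ exactly when $\hat By+\hat Cu\ge g(x,\theta)$ for some $y\ge0$. By Farkas' lemma,

$$
u\text{ cuts }(x,\theta)\iff \pi^T\big(g(x,\theta)-\hat Cu\big)>0\ \text{ for some }\pi\in\Pi.\tag{2}
$$

It suffices to test one generator of each extreme ray of the pointed cone $\Pi$, and there are at most $2^{m+r+1}$ such rays. By (2), if a convex combination of scenarios cuts a pair, then one of those scenarios does.

Fix an initial scenario $u^0\in U$. For finite $V\subseteq U$, the master problem is

$$
\mathrm{MP}(V):\qquad\min\{\theta:\ x\in X,\ \ Q(x,u)\le\theta\ \text{ for all }u\in V\cup\{u^0\}\}.
$$

Fix also a *tie-breaking rule*, meaning a total preorder $\preceq$ on $X$. A *solution* of $\mathrm{MP}(V)$ is an optimal pair whose $x$ is $\preceq$-least among the optimal pairs. Under the trivial rule, every optimal pair is a solution. Under the lexicographic rule, there is at most one solution.

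**Assumption 2 (Solvable master problems).** Every $\mathrm{MP}(V)$ has a solution.

CCG and DDBD also presuppose that their master problems are solvable. Assumption 2 follows from Assumption 1 when $X$ is compact and the rule is trivial or lexicographic.

A solution of a master problem is *final* if no vertex cuts it. In that case no point of $U$ cuts it. Since the master problem is a relaxation, $x$ is then optimal for (1) and $\theta$ is the optimal value.

A nonempty set $S\subseteq\mathcal V$ is a *certificate* if every solution of $\mathrm{MP}(S)$ is final. The set $\mathcal V$ is a certificate, and we define

$$
\kappa=\min\{|S|:\ S\text{ is a certificate}\}.
$$

The property we need is that a single certificate cuts the non-final solutions of all master problems.

**Lemma 1.** *If $S$ is a certificate and $(x,\theta)$ is a non-final solution of any $\mathrm{MP}(V)$, then $S$ cuts $(x,\theta)$.*

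*Proof.* Let $(x^*,\theta^*)$ be a solution of $\mathrm{MP}(S)$. It is final, and hence feasible for $\mathrm{MP}(V)$. Therefore $\theta\le\theta^*$, and $x\preceq x^*$ if equality holds. If $S$ did not cut $(x,\theta)$, this pair would be feasible for $\mathrm{MP}(S)$. It would then be a solution of $\mathrm{MP}(S)$, and so it would be final. ∎

The next proposition compares $\kappa$ with the work of any method that generates scenarios. Part (b) is the usual Helly bound on support constraints (compare Calafiore et al. 2012).

**Proposition 1.** *Let the rule be lexicographic.*

*(a) Suppose that $V\ne\emptyset$ and the solution of $\mathrm{MP}(V)$ is final. Then $\kappa\le(l+1)|V|$, and $\kappa\le|V|$ if $V\subseteq\mathcal V$. In particular, DDBD with this rule takes at least $\kappa$ iterations.*

*(b) If $X=\bar X\cap(\mathbb R^{n_1}\times\mathbb Z^{n_2})$ with $\bar X$ convex, then $\kappa\le2^{n_2}(n_1+1)$.*

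*Proof.* (a) Solutions are unique, so $V$ is a certificate if it consists of vertices. Otherwise, use Carathéodory's theorem to replace each point of $V$ by at most $l+1$ vertices whose convex hull contains it. The feasible set of the master problem can only shrink, and it still contains the final pair. That pair therefore remains its solution. Finally, DDBD adds only vertices, one per oracle call, and stops at a final pair. We count each such call as an iteration.

(b) Let $(x^*,\theta^*)$ solve $\mathrm{MP}(\mathcal V)$. For $u\in\mathcal V$, let $X_u$ consist of the $x\in\bar X$ for which some $\theta\ge\max\{Q(x,u),Q(x,u^0)\}$ satisfies $(\theta,x)<_{\rm lex}(\theta^*,x^*)$. Each $X_u$ is a projection of a convex set. These sets have no common mixed-integer point $x$, as one sees by taking a vertex $u$ that maximizes $Q(x,\cdot)$.

The mixed-integer Helly theorem (Hoffman 1979, Averkov and Weismantel 2012) states that a finite family of convex sets with no common point in $\mathbb R^{n_1}\times\mathbb Z^{n_2}$ has a subfamily of at most $2^{n_2}(n_1+1)$ sets with the same property. If $S$ indexes such a subfamily, then $(x^*,\theta^*)$ is the solution of $\mathrm{MP}(S)$. ∎

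### 2.2 A Limitation of Worst-Case Scenarios

When $x$ is feasible for (1), both CCG and DDBD add a maximizer of $Q(x,\cdot)$. We show that this can force them through every vertex, however their oracles are implemented and their ties are broken. For the classical exponential example for Kelley's cutting-plane method, see Nesterov (2004, Section 3.3).

**Proposition 2.** *For every $l\ge1$ there is an instance with $U=[0,1]^l$, a rectangle $X\subset\mathbb R^2$, relatively complete recourse and encoding length polynomial in $l$, with the following property. For $u^0=0$ we have $\kappa=1$, but CCG with zero tolerance and DDBD each solve $2^l$ master problems.*

*Proof.* Let $N=2^l$, $X=[0,N]\times[0,N^2]$ and $\bar x^j=(j,j^2)$. For $0\le j<N$, let $u^j$ be the vertex formed by the binary digits of $j$. We construct a second stage such that

$$
Q(x,u^j)=\max\Big\{\,j+\frac{\|x-\bar x^{j+1}\|_1}{4N^2},\ \ N(1-x_2+2jx_1-j^2)\Big\}.\tag{3}
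$$

Introduce nonnegative variables with the McCormick constraints

$$
x_1-N(1-u_i)\le y_i\le\min\{x_1,Nu_i\},\qquad u_i+u_{i'}-1\le y_{ii'}\le\min\{u_i,u_{i'}\}.
$$

On $X\times U$, these are satisfied by $y_i=u_ix_1$ and $y_{ii'}=u_iu_{i'}$. For binary $u$ they have no other solution. At $u=u^j$, the quantities $j$, $j^2$ and $jx_1$ are therefore fixed linear functions of $(u,y)$. Three more nonnegative variables model the two absolute values and the maximum in (3). This second stage is always feasible and has polynomial encoding length.

On $X$, the first term of (3) lies in $[j,j+\frac12]$. At $x=\bar x^i$, the second term equals $N(1-(i-j)^2)$, which is $N$ if $i=j$ and nonpositive otherwise.

Consider a master problem over vertices whose largest index is $j$. Its objective at $x$ is at least $j+\|x-\bar x^{j+1}\|_1/(4N^2)$, and it equals $j$ at $\bar x^{j+1}$. Its unique optimal pair is thus $(\bar x^{j+1},j)$.

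If $j+1<N$, then $Q(\bar x^{j+1},u^{j+1})=N$, while every other vertex gives less than $N$. By convexity, $u^{j+1}$ is the unique worst scenario in $U$. Both methods therefore add $u^1,\dots,u^{N-1}$ in turn and solve $N$ master problems. If $j=N-1$, the optimal pair is final, so $\{u^{N-1}\}$ is a certificate. ∎

## 3 Randomized Column-and-Constraint Generation (RCCG)

Lemma 1 suggests looking for a few vertices that cut all past iterates at once. For a finite set $H$ of pairs and an integer $k\ge1$, let

$$
\mathcal C_k(H)=\{(u^1,\dots,u^k)\in\mathcal V^k:\ \text{the tuple cuts every pair in }H\}.
$$

Besides the master problem, the algorithm uses one subroutine, the *sampling oracle* $\mathcal S(k,H)$. It must satisfy two requirements.

1. If $\mathcal C_k(H)$ is empty, it reports this.
2. Otherwise, it returns a member of $\mathcal C_k(H)$. Conditionally on the past, each member is returned with probability at least $1/(4|\mathcal C_k(H)|)$.

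Section 3.2 implements each call by a single MIO problem. A solution $(x,\theta)$ is final exactly when $\mathcal C_1(\{(x,\theta)\})=\emptyset$, so $\mathcal S$ also provides an exact feasibility and optimality test.

The algorithm has a parameter $t\in[2,N]$ that trades the size of the master problems against their number. The basic choice is $t=2$. It also uses a number

$$
\nu\ \ge\ \min\{\ln|X|,\ (n+1)(q+m+r+2)\},\tag{4}
$$

where $\ln|X|=\infty$ for infinite $X$. The choice $\nu=(n+1)(q+m+r+2)$ is always valid.

**Algorithm 1: Randomized Column-and-Constraint Generation (RCCG)**

1. **Input:** the data of (1), $u^0$, $t$, $\nu$.
2. **Initialize:** $V=\emptyset$, $H=\emptyset$, $k=1$, $s=\lceil4t(\nu+1)\rceil$.
3. For $j=1,2,\dots$
   - (a) Compute a solution $(x^j,\theta^j)$ of $\mathrm{MP}(V)$ and add it to $H$.
   - (b) If $\mathcal C_k(H)=\emptyset$, test whether $(x^j,\theta^j)$ is final. If it is, **return** it. If it is not, set $k\leftarrow2k$.
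   - (c) Call $\mathcal S(k,H)$ a total of $s$ times. Replace $V$ by the set of all entries of the returned tuples.

**Theorem 1.** *Let Assumptions 1 and 2 hold, let $2\le t\le N$, and let $\nu$ satisfy (4).*

*(a) For every outcome of its random choices, Algorithm 1 stops after finitely many iterations. It returns an optimal solution of Problem (1) and the optimal value.*

*(b) Throughout, $k<2\kappa$. Every master problem has fewer than $2\kappa s$ scenarios besides $u^0$, and every iteration makes at most $s+2$ calls to $\mathcal S$.*

*(c) The expected number of iterations is at most*

$$
1+16\,\kappa\log_tN.
$$

*For every integer $i\ge32\kappa\log_tN$, the probability of more than $i$ iterations is at most $\exp(-i/8)$.*

*(d) For an integer $\gamma\ge1$, let $L_\gamma$ be the largest value of $\mathrm{MP}(S)$ over sets $S$ of at most $\gamma$ vertices. The first $j$ with $\theta^j\ge L_\gamma$ has expectation at most $1+16\gamma\log_tN$.*

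Part (a) is the guarantee that Bertsimas and Shtern (2018) prove for DDBD. Part (d) is useful when $\kappa$ is large. It says that one run competes, for every $\gamma$, with the best lower bound that any $\gamma$ vertices can give.

### 3.1 Convergence Analysis

Call $E(x,\theta)=\{u\in\mathcal V:Q(x,u)>\theta\}$ the *cut set* of the pair $(x,\theta)$. A *chain* is a family of sets that is totally ordered by inclusion.

**Lemma 2.** *The cut sets of the pairs in $X\times\mathbb R$ can be covered by at most $\exp(\nu)$ chains.*

*Proof.* For fixed $x$, the sets $E(x,\theta)$ form a chain. Hence $|X|$ chains suffice.

For the second bound, (2) shows that $E(x,\theta)$ is determined by which of $F\le N2^{m+r+1}$ affine functions $f$ on $\mathbb R^{n+1}$ are positive at $(x,\theta)$. Choose one point for each pattern that occurs. Let $\varepsilon>0$ be smaller than all the positive values of these functions at the chosen points. The points then lie in distinct open cells of the arrangement of hyperplanes $\{f=\varepsilon\}$, taken over nonconstant $f$. The number of cells is at most

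$$
\sum_{i=0}^{n+1}\binom Fi\le(F+1)^{n+1}\le2^{(n+1)(q+m+r+2)}.
$$

Each cut set can be taken as a chain by itself. ∎

Suppose that iteration $j$ reaches Step 3c and samples from a nonempty set $\mathcal C^j$. Let $\mathcal C^j_+$ consist of the tuples in $\mathcal C^j$ that also cut $(x^{j+1},\theta^{j+1})$. We call the iteration *successful* if $|\mathcal C^j_+|\le|\mathcal C^j|/t$. The next lemma is an $\varepsilon$-net argument in the sense of Haussler and Welzl (1987).

**Lemma 3.** *Conditionally on everything that precedes its Step 3c, an iteration is successful with probability at least $1/2$.*

*Proof.* Call a cut set $E$ *heavy* if more than $|\mathcal C^j|/t$ tuples of $\mathcal C^j$ have an entry in $E$. Each call to $\mathcal S$ returns such a tuple with probability at least $1/(4t)$. The new set $V$ therefore misses a given heavy set with probability at most

$$
\big(1-1/(4t)\big)^s\le\exp(-\nu-1).
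$$

Apply this bound to the smallest heavy set of each chain in Lemma 2 that has one. With probability at least $1-\exp(-1)>1/2$, the set $V$ meets all of these, and hence it meets every heavy set.

The next iterate is feasible for $\mathrm{MP}(V)$, so its cut set is disjoint from $V$. On the event just described, that cut set is not heavy, and the iteration is successful. ∎

*Proof of Theorem 1.* We first check that Step 3c always samples from a nonempty set. This is clear unless $k$ has just been doubled. In that case, some tuple of the old length cuts all earlier pairs, by induction starting from $\mathcal C_1(\emptyset)=\mathcal V$. Some vertex cuts the new pair, since it is not final. Appending copies of this vertex gives a tuple of twice the old length that cuts all of $H$.

*Part (b).* A final iterate makes $\mathcal C_k(H)$ empty and is returned at once. Hence, whenever $k$ is doubled, all pairs in $H$ are non-final and $\mathcal C_k(H)=\emptyset$. If $k\ge\kappa$ held at that moment, Lemma 1 would place a smallest certificate, padded with repetitions, in $\mathcal C_k(H)$. So doubling occurs only when $k<\kappa$, and $k<2\kappa$ always. The other claims follow from the description of the algorithm.

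*Part (a).* The tuples drawn in iteration $j$ do not cut the next iterate, so $\mathcal C^j_+\subsetneq\mathcal C^j$. If $\mathcal C_+^j\ne\emptyset$, then $k$ is unchanged and $\mathcal C^{j+1}=\mathcal C^j_+$. Otherwise the algorithm stops or doubles $k$. Each value of $k$ is therefore used finitely often, and $k$ is bounded by (b). The returned pair is final and thus optimal.

*Part (c).* While $k$ is fixed, the sampled sets are nested and have between $1$ and $N^k$ elements. At most $1+k\log_tN\le2k\log_tN$ of these iterations can be successful. The values of $k$ are powers of two below $2\kappa$, so their sum is below $4\kappa$. Thus every run has at most

$$
R=8\kappa\log_tN
$$

successful iterations.

Let $J$ be the number of executions of Step 3c, so that there are $J+1$ iterations. The event $J\ge j$ is determined before the draws in Step 3c of iteration $j$. By Lemma 3,

$$
R\ \ge\ \sum_{j\ge1}\Pr(J\ge j\text{ and iteration }j\text{ is successful})\ \ge\ \tfrac12\,\mathbb E[J].
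$$

This proves the bound on the expectation.

For the tail bound, extend the sequence of success indicators after termination by independent fair coin tosses. By Lemma 3, the sum of its first $i$ terms stochastically dominates a binomial variable with parameters $(i,1/2)$. If $J\ge i\ge4R$, this sum is at most $i/4$. By Hoeffding's inequality, that has probability at most $\exp(-i/8)$.

*Part (d).* Let $S$ attain $L_\gamma$. An iterate with $\theta^j<L_\gamma$ is infeasible for $\mathrm{MP}(S)$, so $S$ cuts it. As long as $\theta^1,\dots,\theta^j<L_\gamma$, the algorithm does not stop, and the argument for (b) gives $k<2\gamma$. Now apply the count in (c) to these iterations, with $\gamma$ in place of $\kappa$. ∎

**Remark 1.**

(i) Step 3c may add any further scenarios to $V$, such as those found by the oracles of DDBD. Only the size bound in (b) changes. If all earlier scenarios are kept, every iteration but the last adds a new vertex, so the algorithm also retains the deterministic bound $N+1$.

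(ii) Theorem 1 extends to any compact $U$. For each extreme ray $\pi$ of $\Pi$, choose one minimizer of $\pi^T\hat Cu$ over $U$, and let $\mathcal V$ be the set of these points. By (2), $\mathcal V$ cuts every pair that $U$ cuts. The proof then applies with certificates drawn from this set and with $m+r+1$ in place of $q$. The implementation of $\mathcal S$ below is specific to polytopes.

### 3.2 Algorithm for $\mathcal S$

We must describe $\mathcal C_k(H)$ without listing vertices. Each tuple needs a unique binary code, even when $U$ is degenerate, and the strict inequality in (2) must be modeled exactly. A common scaling variable $\lambda\ge1$ removes all strict inequalities.

For $i\in[k]$, take variables $v^i\in\mathbb R^l$, $G^i\in\mathbb R^{l\times q}$ and $\sigma^i\in\{0,1\}^q$. For all $\rho\in[q]$, impose

$$
\begin{aligned}
&G^iD=I,\\
&\sigma^i_\rho=0\ \Rightarrow\ D_\rho v^i=\lambda d_\rho,\\
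&\sigma^i_\rho=1\ \Rightarrow\ D_\rho v^i\le\lambda d_\rho-1\ \text{ and }\ G^ie_\rho=0.
\end{aligned}\tag{5}
$$

For each $(x^j,\theta^j)\in H$, take variables $z^j,y^j,\pi^j,\alpha^j$ and impose

$$
\begin{aligned}
&z^j\in\{v^1,\dots,v^k\},\qquad\alpha^j\ge1,\qquad e^T\pi^j=1,\\
&0\le\pi^j\ \perp\ \hat By^j+\hat Cz^j+\alpha^je-\lambda\, g(x^j,\theta^j)\ge0,\\
&0\le y^j\ \perp\ -\hat B^T\pi^j\ge0.
\end{aligned}\tag{6}
$$

The use of complementarity in (6) follows Zeng and Zhao (2013) and Bertsimas and Shtern (2018, Section 2.2). All the conditions are linear or can be written as indicator and SOS-1 constraints. There are $O(kql+|H|(m+r+kl))$ variables and constraints. For rational data, big-M constants of polynomial encoding length suffice, because fixing the discrete choices leaves a rational linear system.

The *code* of a tuple of vertices is the vector in $\{0,1\}^{kq}$ that marks the inequalities of $U$ that are slack at each entry. Distinct tuples have distinct codes.

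**Lemma 4.** *In every solution of (5)–(6) with $\lambda\ge1$, the tuple $(v^1/\lambda,\dots,v^k/\lambda)$ belongs to $\mathcal C_k(H)$ and has code $\sigma=(\sigma^1,\dots,\sigma^k)$. Every member of $\mathcal C_k(H)$ arises in this way.*

*Proof.* By (5), the point $v^i/\lambda$ lies in $U$, and $\sigma^i$ marks exactly its slack rows. The identity $G^iD=I$ involves only tight rows. These rows thus have rank $l$, so the point is a vertex. By (6), $\pi^j\in\Pi$ and

$$
(\pi^j)^T\big(\lambda g(x^j,\theta^j)-\hat Cz^j\big)=(\pi^j)^T\hat By^j+\alpha^j=\alpha^j>0.
$$

By (2), the vertex $z^j/\lambda$ cuts $(x^j,\theta^j)$.

Conversely, take a tuple in $\mathcal C_k(H)$. The tight rows at each entry have a left inverse, which we pad with zero columns to obtain $G^i$. For each $j$, choose an entry $u$ that cuts $(x^j,\theta^j)$, and consider

$$
\min\{\alpha:\ \hat By+\alpha e\ge g(x^j,\theta^j)-\hat Cu,\ \ y\ge0,\ \alpha\in\mathbb R\}.
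$$

This linear program is feasible and has no feasible point with $\alpha\le0$. It therefore attains a positive minimum. An optimal primal-dual pair satisfies (6) with $\lambda=1$ and $z^j=u$, except possibly for $\alpha^j\ge1$.

Now multiply the vertices and all $z^j,y^j,\alpha^j$ by a common $\lambda\ge1$. Choose it large enough that every $\alpha^j$ and every positive slack in $Du\le d$ becomes at least one. The result satisfies (5)–(6). ∎

To sample, we minimize a random hash of the code. Isolating a solution by hashing goes back to Valiant and Vazirani (1986). The estimate below is a discrete form of a bound of Broder et al. (2000) for pairwise independent permutations.

**Algorithm 2: Sampling Oracle**

1. **Input:** $k$, $H$.
2. Set $P=2^{kq+2}$. Draw $\xi_0$ and the $kq$ entries of $\xi$ independently and uniformly from $\{0,\dots,P-1\}$.
3. Minimize $\eta$ subject to (5)–(6), $\lambda\ge1$, $\eta=\xi_0+\xi^T\sigma-P\zeta\ge0$ and $\zeta\in\mathbb Z$.
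4. If this problem is infeasible, report that $\mathcal C_k(H)=\emptyset$. Otherwise return $(v^1/\lambda,\dots,v^k/\lambda)$.

**Proposition 3.** *Algorithm 2 satisfies both requirements on $\mathcal S$, regardless of how the solver breaks ties.*

*Proof.* The first requirement follows from Lemma 4. For the second, let $K=|\mathcal C_k(H)|$, so that $1\le K\le P/4$. The returned tuple minimizes $\eta(\sigma)=(\xi_0+\xi^T\sigma)\bmod P$ over the $K$ codes.

Two distinct codes differ by $\pm1$ in some coordinate, so $\eta(\sigma)-\eta(\sigma')$ is uniform modulo $P$. This difference depends only on $\xi$, and given $\xi$, the value $\eta(\sigma)$ is uniform. The hash values are therefore uniform and pairwise independent.

Given $\eta(\sigma)=i-1$, a union bound shows that $\sigma$ is the unique minimizer with probability at least $1-Ki/P$. Its tuple is thus returned with probability at least

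$$
\frac1P\sum_{i=1}^P\max\Big\{0,\,1-\frac{Ki}P\Big\}\ \ge\ \int_{1/P}^{1/K}(1-K\tau)\,d\tau=\frac{(1-K/P)^2}{2K}\ \ge\ \frac1{4K}.\qquad∎
$$

We can now account for all the work that RCCG performs.

**Corollary 1.** *Let the rule be lexicographic, $t=2$ and $\nu=(n+1)(q+m+r+2)$.*

*(a) In expectation, RCCG solves $O(\kappa q)$ master problems and $O(\kappa q\nu)$ sampling problems.*

*(b) If $X$ is the set of mixed-integer points of a convex set, the expected number of iterations is at most $1+16\cdot2^{n_2}(n_1+1)q$, whatever the numerical data.*

*(c) Suppose that the data are rational and $X$ is the set of mixed-integer points of a given rational polytope. With an MIO solver as an oracle, RCCG runs in expected time polynomial in $\kappa$ and the input length.*

*Proof.* Parts (a) and (b) follow from Theorem 1, Propositions 1 and 3, and $\log_2N\le q$.

For (c), a lexicographic master problem amounts to $n+1$ MIO problems. Its scenarios other than $u^0$ are vertices, whose encoding lengths are polynomial in the input length regardless of the history. Its solution therefore has length polynomial in $\kappa$ and the input length. Hence the cost of iteration $j$ is polynomial in these two quantities and $j$. The tail bound in Theorem 1(c) completes the proof. ∎

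By Proposition 1(a), the running time in (c) is polynomial whenever any choice of polynomially many scenarios would make the master problem return a final pair.

## 4 Lower Bounds

We now show that the iteration bound in Theorem 1 has the right order. A *master-based method with budget $M$* knows all data except $X$, and it may know upper bounds on $\kappa$ and $|X|$. It accesses $X$ by submitting sets $V\subseteq U$ with $|V|\le M$ and receiving a solution of $\mathrm{MP}(V)$. It may perform unlimited other computation, and it may stop only after receiving a final pair. Both DDBD and RCCG access $X$ in this way.

In this section the tie-breaking rule is trivial. An instance includes the solver's choice among optimal pairs, which may depend on earlier queries. Theorem 1 holds for every such choice.

We use the following instances. Let $U=\{u\in\mathbb R^N_+:e^Tu=1\}$ and $u^0=e/N$. The first-stage vector is $(x_0,x_1,\dots,x_N)$, the cost is $x_0$, and the constraints are $x_i+2u_i\le2$ for $i\in[N]$. Thus $B=0$ and $b=0$. For a family $\mathcal E$ of nonempty subsets of $[N]$, with indicator vectors $\chi^E$, let

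$$
X=\{(1,0)\}\cup\{(0,\chi^E):E\in\mathcal E\}.
$$

A query $V$ matters only through the set $W=\{i:u_i>1/2\text{ for some }u\in V\}$, which has at most $|V|$ elements. If some $E\in\mathcal E$ is disjoint from $W$, the solver may return $((0,\chi^E),0)$ for any such $E$, and this pair is not final. Otherwise it returns the final pair $((1,0),1)$.

Consequently, $\kappa$ is the least size of a nonempty set that meets every member of $\mathcal E$. This is an implicit hitting set problem in the sense of Chandrasekaran et al. (2011).

**Proposition 4.** *Let $k,w,h$ be positive integers, let $0<p<1$, and let $N\ge8k^2whp^{-h}$ be a multiple of $k$. For every randomized master-based method with budget $kw$, there is an instance with $N$ vertices,*

$$
\kappa\le k\qquad\text{and}\qquad\ln|X|\le2w\ln\frac1{1-p}+3\ln(2kh),
$$

*on which the method solves more than $kh/2$ master problems with probability at least $1/2$.*

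Appendix A contains the proof.

**Theorem 2.**

*(a) Let $k,t,\nu,N$ be positive integers such that $t\ge2$, $k$ divides $N$, $N\ge(8kt\nu)^8$ and $\nu\ge6\ln(2k\ln N)$. For every randomized master-based method with budget $kt\nu$, there is an instance with $N$ vertices, $\kappa\le k$ and $\ln|X|\le\nu$ on which it solves more than $\frac1{32}k\log_tN$ master problems with probability at least $1/2$.*

*(b) For every deterministic master-based method with budget $M\ge1$, there is an instance with $N$ vertices, $\kappa=1$ and $|X|\le N$ on which it solves at least $N/M$ master problems.*

*Proof.* (a) Apply Proposition 4 with

$$
w=t\nu,\qquad p=\frac1{8t},\qquad h=\Big\lfloor\frac{\ln N}{2\ln(8t)}\Big\rfloor.
$$

Its hypothesis holds because $p^{-h}\le N^{1/2}$, $8k^2w\le N^{1/4}$ and $1\le h\le\frac14\ln N\le N^{1/4}$. Since $-\ln(1-p)\le2p$, the instance satisfies

$$
\ln|X|\le4wp+3\ln(2k\ln N)\le\nu.
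$$

Finally, $8t\le t^4$ gives $h\ge\ln N/(4\ln(8t))\ge\frac1{16}\log_tN$.

(b) Let $T=\lceil N/M\rceil-1$. For $j\le T$, answer the $j$th query $W_j$ by $E_j=[N]\setminus(W_1\cup\dots\cup W_j)$. These sets are nested, and they are nonempty because $TM<N$. For $\mathcal E=\{E_1,\dots,E_T\}$, all $T$ answers are valid and non-final. Moreover, $\kappa=1$ and $|X|\le T+1\le N$. ∎

On instances with $\kappa\le k$ and $\ln|X|\le\nu$, where $\nu\ge1$, RCCG has budget at most $17kt\nu$. Applying Theorem 2(a) with $17t$ in place of $t$ shows that its $O(k\log_tN)$ iterations are optimal for that budget, up to an absolute constant. The hypotheses hold, for example, when $N$ is a large multiple of $k$, $\nu=\lceil\ln N\rceil$ and $k,t\le N^{1/20}$.

On the instances of Theorem 2(b), RCCG needs $O(\log N)$ expected iterations with budget $O(\log N)$. In the worst case, a deterministic method with this budget needs $\Omega(N/\log N)$ iterations.

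**Remark 2.** The factor $\nu$ in the size of the master problems is also nearly necessary. In Proposition 4, take $k=1$, $h=\lfloor\exp(\nu/(2w+6))\rfloor\ge2$, $p=1-1/h$ and $N=32wh$. Then $p^{-h}\le4$ and $\ln|X|\le\nu$. If the budget is $w=o(\nu/\log\nu)$, the lower bound $h/2$ is superpolynomial in $\nu$. Since $\log N=O(\nu)$, RCCG solves the same instances in $O(\nu)$ expected iterations with budget $O(\nu)$.

## 5 Conclusions

The finite termination theorem of Bertsimas and Shtern (2018) can be strengthened, under the same assumptions, to an exact algorithm with $O(\kappa\log N)$ expected iterations. The change is to replace the worst scenario for the current iterate by random tuples of vertices that cut all past iterates. This saves an exponential factor on some instances, and the bound is optimal among master-based methods with the same budget. Our lower bounds do not cover methods that exploit an explicit description of $X$. It also remains open whether the sampling problems can be solved, or replaced by heuristics, efficiently enough for large applications.

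## Appendix A: Proof of Proposition 4

*The instance.* Let $T=\lceil kh/2\rceil$ and $\Lambda=\lceil2T(1-p)^{-2w}\rceil$. Split $[N]$ into blocks $J_1,\dots,J_k$ of equal size. Independently in each block $J_\beta$, choose a uniformly random hidden index $i_\beta$.

For each $j\in[T]$ and $\beta\in[k]$, generate an infinite list of subsets of $J_\beta$. Each subset contains $i_\beta$, and it contains every other element of $J_\beta$ with probability $p$. All these choices are independent. Let $\mathcal E$ consist of the first $\Lambda$ members of every list.

The set of hidden indices meets every member of $\mathcal E$, so $\kappa\le k$. Also,

$$
|X|\le1+kT\Lambda\le4kT^2(1-p)^{-2w}\le(2kh)^3(1-p)^{-2w}.
$$

By averaging, it suffices to fix the method's random bits and prove the probability bound over this random instance. If the method is undefined or exceeds its budget on a history that no admissible instance produces, we let it submit the empty set there.

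*The answers.* Consider the following experiment for $j=1,\dots,T$. Given the query $W_j$, select the first block $\beta_j$ that satisfies $|W_j\cap J_{\beta_j}|\le2w$ and has previously been selected fewer than $h$ times. Such a block exists: fewer than $k/2$ blocks fail the first condition, and at most $(T-1)/h<k/2$ fail the second.

If $i_{\beta_j}\in W_j$, abort the experiment. Otherwise, answer with the first member of list $(j,\beta_j)$ that is disjoint from $W_j$.

The solver follows this experiment until it aborts or uses a list position beyond $\Lambda$. From then on, and after step $T$, the solver returns arbitrary valid solutions. If neither event occurs, the first $T$ answers are valid and non-final, so the method solves more than $kh/2$ master problems. We bound the probability of each event by $1/4$.

*A position beyond $\Lambda$.* Given the hidden indices, the lists for step $j$ are independent of the past. If the experiment does not abort at step $j$, each member of the selected list is disjoint from $W_j$ with probability at least $(1-p)^{2w}$. The first $\Lambda$ members all fail with probability at most $\exp(-2T)\le1/(4T)$. Summing over $j$ gives at most $1/4$.

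*An abort.* Fix a block $\beta$, and condition on the hidden indices of the other blocks. For $i\in J_\beta$, let $\Pr_i$ be the law of the experiment when $i_\beta=i$. Under $\Pr_i$, an answer in block $\beta$ contains $i$, and it contains each other element of $J_\beta\setminus W_j$ independently with probability $p$.

Let $\Pr_0$ be the law of a modified experiment. In it, block $\beta$ never causes an abort, and its answers contain each element of $J_\beta\setminus W_j$ independently with probability $p$. The other blocks behave as before.

Given the history, an answer in block $\beta$ is at most $1/p$ times as likely under $\Pr_i$ as under $\Pr_0$. An answer in another block is equally likely under both laws. Block $\beta$ is selected at most $h$ times, so every initial sequence of answers is at most $p^{-h}$ times as likely under $\Pr_i$ as under $\Pr_0$.

The first $j-1$ answers determine $W_j$ and $\beta_j$. Hence the probability of an abort in block $\beta$ is at most

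$$
\frac kN\sum_{i\in J_\beta}\sum_{j=1}^Tp^{-h}\,{\Pr}_0\big(\text{step }j\text{ is reached},\ \beta_j=\beta,\ i\in W_j\big)
=\frac{kp^{-h}}N\ \mathbb E_0\Big[\sum_{j:\,\beta_j=\beta}|W_j\cap J_\beta|\Big]
\le\frac{2kwhp^{-h}}N.
$$

Summing over the $k$ blocks gives at most $2k^2whp^{-h}/N\le1/4$. ∎
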